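# On Path Coresets for LASSO Regression: Optimal Size for All Regularization Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many solutions must be stored so that, for every $\lambda>0$, one of them solves the LASSO within a factor $1+\epsilon$. We call such a set a path coreset. The exact regularization path can have exponentially many pieces. Known bounds for approximate paths grow with the range of $\lambda$, which no function of the dimensions controls. We remove this dependence: every design of rank $r\ge1$ has a path coreset of size $O(r/\sqrt\epsilon)$, whatever its scaling or conditioning.

More generally, consider a loss and a fixed number $k$ of penalties in $d$ variables, each a fixed power (at least 1) of a norm of an affine function. Then $O((d/\sqrt\epsilon)^k)$ solutions serve all parameter values. For small $\epsilon$, both bounds are optimal in the worst case up to constants. The proof bounds the number of scales at which all terms compete by the rank of a matrix of determinants.

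For the LASSO, a path coreset of size $O(r/\sqrt\epsilon)$ is computed by sensitivity sampling, one singular value decomposition, and $\mathrm{poly}(d/\epsilon)$ further arithmetic operations. In contrast, the nonnegative LASSO can require $2^{\Omega(d)}$ solutions for any fixed approximation factor.

## 1 Introduction

The LASSO (Tibshirani, 1996) is a standard method for fitting sparse linear models. Its regularization parameter is rarely known in advance, so one usually solves a whole family of problems. The same holds for models with several parameters, such as the elastic net (Zou & Hastie, 2005).

**LASSO Path Problem.** Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, minimize $F_\lambda(x)=\|Ax-b\|_2^2+\lambda\|x\|_1$ for every $\lambda>0$.

Our starting point is the recent work on sensitivity sampling for LASSO (Anonymous, n.d.). It studies weighted subsets of rows that preserve $F_\lambda(x)$ within a factor $1\pm\epsilon$, for all $x$ and all $\lambda>0$ at once. It also asks for extensions to the elastic net and other regularizers. Such a coreset removes the dependence on $n$, but it leaves a continuum of problems to solve. We ask whether this continuum can be compressed too, with the same relative error and a size that depends only on the dimension and $\epsilon$.

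**Path Coreset.** A finite set $X\subset\mathbb R^d$ is an $\epsilon$-path coreset if
$$\min_{x\in X}F_\lambda(x)\le(1+\epsilon)\min_{x\in\mathbb R^d}F_\lambda(x)\qquad\text{for every }\lambda>0 .$$

The closest result is due to Mairal & Yu (2012). They showed that the exact path has $(3^d+1)/2$ linear pieces in the worst case. They also showed that $O(\lceil\epsilon^{-1/2}\log(\lambda_{\max}/\lambda_{\min})\rceil)$ solutions approximate it, where $\lambda_{\max}$ and $\lambda_{\min}$ are its first and last breakpoints. This is a good bound for well-scaled data. However, the ratio is unbounded even for $d=2$.

Convexity alone cannot replace the logarithm by a polynomial in $d$, as our lower bound for the nonnegative LASSO shows. Several parameters add another difficulty, since there is no longer a single path along which to order the solutions.

### 1.1 Our Contribution

We determine the worst-case size of path coresets for norm-regularized regression.

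- **Upper bound.** For a loss and $k$ penalties that are powers of norms of affine functions, $O(R\,\epsilon^{-k/2})$ solutions suffice (Theorem 7). Here $R\le(d+1)^k$ is the product of the ranks of all terms except a largest one. The constant depends only on $k$ and the powers. This gives $O(r/\sqrt\epsilon)$ for least squares with a rank-$r$ design and any one norm penalty.
- **Elastic net.** Over both of its parameters, $O(r\log(2d)/\epsilon)$ solutions suffice (Corollary 8).
- **Algorithm.** For the LASSO, the size $O(r/\sqrt\epsilon)$ is attained in input-sparsity time, in a real-arithmetic model with one exact SVD (Theorem 9). For other objectives we prove existence only.
- **Lower bounds.** For $\epsilon\le1/(100k)$, the bound $R\,\epsilon^{-k/2}$ is attained by least squares with $k$ separately tuned $\ell_1$ penalties. The case $k=1$ is the LASSO (Theorem 10). Adding the constraint $x\ge0$ makes the worst-case size exponential (Theorem 11).

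The main step is a structural result. There are at most $(k+1)!\,R$ critical scales, and away from them some term contributes an exponentially small fraction of the optimal value. To prove it, we pair dual certificates from one scale with primal vectors from another inside a $(k+1)\times(k+1)$ determinant. For well-separated scales, these determinants form a matrix that is both diagonally dominant and of low rank.

### 1.2 Other Related Work

Exact paths are computed by LARS (Efron et al., 2004). Their length is polynomial after additive Gaussian perturbation of the design (Li & Singer, 2018; Sharma, 2026). Such a perturbation need not preserve an ill-conditioned objective to relative error.

For approximate paths, Giesen et al. (2012) obtained the rate $\epsilon^{-1/2}$ for additive error on a bounded interval. Blechschmidt et al. (2015) considered several parameters, and Ndiaye et al. (2019) considered more general losses. These bounds depend on the parameter domain.

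In multi-objective optimization, a path coreset is called an $\epsilon$-convex Pareto set (Diakonikolas & Yannakakis, 2008). The general bounds there, which go back to Papadimitriou & Yannakakis (2000), grow with the bit length of the objective values.

Row coresets and sketches for regularized regression (Chhaya et al., 2020; Mai et al., 2023) reduce the cost of each individual problem. They do not bound the number of problems to be solved.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $\operatorname{dist}$ is $\ell_\infty$ distance. Put $q=k+1$. We consider
$$F_\lambda(x)=\sum_{a=0}^k\lambda_af_a(x),\qquad f_a(x)=\|A_ax-b_a\|_{(a)}^{p_a},\qquad\lambda\in(0,\infty)^q,\tag{1}$$
where the $\|\cdot\|_{(a)}$ are arbitrary norms and $1\le p_a\le p$. This includes the group, fused and square-root LASSO, the elastic net, and nuclear-norm regression. Path coresets are defined as before, over all $\lambda\in(0,\infty)^q$. Constants $C$, and those in $O(\cdot)$, depend only on $k$ and $p$.

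Let $r_a=\max\{1,\operatorname{rank}[A_a\ b_a]\}$ and $R=\prod_ar_a/\max_ar_a$. Write $f=(f_0,\dots,f_k)$ and $V(\lambda)=\min_xF_\lambda(x)$. The function $V$ is concave, nondecreasing and homogeneous of degree one. A point $x$ is *$\gamma$-optimal* if $F_\lambda(x)\le\gamma V(\lambda)$.

**Compactness.** The image of $x\mapsto(A_ax-b_a)_a$ is closed. Hence every bounded sequence $f(x_n)$ has a subsequence converging to some $f(x)$. In particular, minima are attained. If $V$ vanishes somewhere, one point is optimal for all $\lambda$, so we assume $V>0$.

**Shares.** The *shares* of a minimizer $x$ of $F_\lambda$ are the numbers $s_a=\lambda_af_a(x)/V(\lambda)$. They sum to one.

**Domination.** Suppose a finite set $X$ contains a $\gamma$-optimal point for every $\lambda$. Then for every $x$, some convex combination of at most $q$ vectors of $f(X)$ is coordinatewise at most $\gamma f(x)$.

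Indeed, $\min_XF_\lambda\le\gamma F_\lambda(x)$ extends by continuity to $\lambda\ge0$. Separation gives $\gamma f(x)\in\operatorname{conv}f(X)+\mathbb R_+^q$. A minimal point of $\operatorname{conv}f(X)$ below $\gamma f(x)$ lies in a face of dimension at most $k$, and Carathéodory's theorem applies.

**Sensitivity Sampling.** We use the standard leverage-score guarantee (Cohen et al., 2015). In $(\operatorname{nnz}[A\ b]+\mathrm{poly}(d/\epsilon))\,\mathrm{polylog}\,n$ operations, one can select and reweight $O(d\log(2d)/\epsilon^2)$ rows. With probability at least $0.9$, they preserve $\|Ax-b\|_2^2$ within a factor $1\pm\epsilon$ for all $x$.

## 3 Path Coresets for LASSO Regression

Algorithm 1 samples rows, reads candidate scales from an SVD, solves the LASSO near these scales, and discards redundant solutions. We assume $A\ne0$ and $b\neq0$, since otherwise $x=0$ is always optimal. The constant $K$ is sufficiently large.

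**Algorithm 1** LASSO-Path

*Input:* $A$, $b$ and $\epsilon\in(0,1/2]$. *Output:* a set of solutions.

1. Replace $(A,b)$ by a weighted sample of rows, as in Section 2.
2. Compute the SVD $A=\sum_{i\le r}\sigma_iu_iv_i^\top$, with $\sigma_1\ge\dots\ge\sigma_r>0$. Put $z_0=0$, and for $1\le l\le r$ put
$$z_l=\sum_{i\le l}\sigma_i^{-1}\langle u_i,b\rangle v_i,\qquad W_l=\min_z\big(\|Az-b\|_2^2+\sigma_l^2\|z\|_2^2\big).$$
3. Let $\mathcal S$ consist of the numbers $\sigma_l\sqrt{W_l}$ and $\|Az_l-b\|_2^2/\|z_l\|_2$ that are defined and positive.
4. Set $Y=\{0\}$. If $Ax=b$ is solvable, add a solution whose $\ell_1$ norm is within a factor $1+\epsilon$ of the minimum.
5. For each $c\in\mathcal S$ and integer $|j|\le K\epsilon^{-1}\log(2d/\epsilon)$, add to $Y$ a $(1+\epsilon)$-optimal point for $\lambda=c(1+\epsilon)^j$.
6. For each $y\in Y$, compute the interval $\{\lambda>0:F_\lambda(y)\le e^{3\epsilon}\min_YF_\lambda\}$.
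7. Return a smallest subset of $Y$ whose intervals cover $(0,\infty)$.

The next lemma explains the choice of $\mathcal S$. (The proof is in Appendix A.)

**Lemma 1.** *If a LASSO minimizer at $\lambda$ has both shares at least $s>0$, then $\lambda$ is within a factor $(2d/s)^{C}$ of an element of $\mathcal S$.*

This lemma compares $\ell_1$ with $\ell_2$, which costs a factor $\log d$ in the number of scales. It is also specific to one parameter. The analysis below avoids both limitations.

### 3.1 Coreset Size Analysis

Identify $x$ with $(x,1)\in\mathbb R^{d+1}$. On this space define the seminorms $N_a(x,t)=\|A_ax-tb_a\|_{(a)}$ and the linear functional $\ell(x,t)=t$. When all $N_a(x)$ are positive, the *scale* of $x$ is $\xi(x)=(\log N_a(x))_{a=0}^k$.

Such a point is *$\theta$-balanced*, for $\theta>0$, if there are linear functionals $y_0,\dots,y_k$ with
$$\sum_ay_a=\ell,\qquad y_a(x)\ge\theta,\qquad|y_a(z)|\le\frac{N_a(z)}{\theta N_a(x)}\quad\text{for all }z\in\mathbb R^{d+1}.\tag{2}$$
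For $k\ge1$ this forces $\theta\le1/2$. The optimality conditions supply these certificates. (Lemmas 2–4 are proved in Appendix B.1.)

**Lemma 2.** *A minimizer whose shares are all at least $s>0$ is $(s/p)$-balanced.*

For a balanced point $x$, define a primal set and a set of tuples of linear functionals:
$$\mathcal Z_x=\Big\{z:\sum_a\frac{N_a(z)}{N_a(x)}\le1\Big\},\qquad\mathcal Y_x=\Big\{(v_0,\dots,v_k):|v_a|\le\frac{N_a}{N_a(x)},\ \sum_av_a\in\mathbb R\ell\Big\}.$$
The pairings of these two sets span $\mathbb R^q$ in a quantitative sense.

**Lemma 3.** *If $x$ is $\theta$-balanced, there are pairs $(v^h,z^h)\in\mathcal Y_x\times\mathcal Z_x$, $0\le h\le k$, with*
$$\big|\det[v_a^h(z^h)]_{a,h}\big|\ge\big(\theta^2/(3q^{3/2})\big)^q.$$

Taking $v^h$ from one point and $z^h$ from another gives the structural result.

**Lemma 4.** *For $k\ge1$ there is a nonempty set $\mathcal C\subset\mathbb R^q$ with $|\mathcal C|\le q!\,R$ such that every $\theta$-balanced $x$ satisfies $\operatorname{dist}(\xi(x),\mathcal C)\le C\log(2/\theta)$.*

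Call a nonempty finite set $\mathcal C$ a *scale set* if every minimizer with smallest share $s>0$ satisfies $\operatorname{dist}(\xi(x),\mathcal C)\le C\log(2/s)$. Lemmas 2 and 4 give a scale set of size at most $q!\,R$.

We next cover the parameter space, in the coordinates $t=(\log(\lambda_a/\lambda_0))_{a=1}^k$. A cube on which some share is small needs few solutions. Far from the critical scales, we can increase the weight of a negligible term while barely changing $V$. (Lemmas 5 and 6 are proved in Appendix B.2.)

**Lemma 5.** *Let $k\ge1$ and $s,\epsilon\in(0,1]$. Suppose every parameter in a unit cube of $t$-space has a minimizer with some share at most $s$. Then a set of $O(\epsilon^{-(k-1)/2}+\sqrt s\,\epsilon^{-k/2})$ points contains a $(1+\epsilon)$-optimal point for every parameter in the cube.*

**Lemma 6.** *Let $k\ge1$ and $\epsilon\in(0,1/2]$, and suppose there is a scale set of size $m$. Then there is a set $X$ of size $O(m\epsilon^{-k/2})$ with the following property. For every $\lambda$, some $e^{3\epsilon}$-optimal point either lies in $X$ or satisfies $f_a(x)=0$ for some $a$.*

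We can now state the main result. (It and the next two results are proved in Appendix B.3.)

**Theorem 7.** *For every $\epsilon\in(0,1)$, every objective of the form (1) has an $\epsilon$-path coreset of size at most $C(k,p)\,R\,\epsilon^{-k/2}$. In particular, every LASSO instance with $\operatorname{rank}A=r\ge1$ has one of size $O(r/\sqrt\epsilon)$.*

Applying the theorem with all $p_a=1$, and then domination, gives a statement without parameters. For every $x$, some convex combination $\bar x$ of $k+1$ stored points satisfies $N_a(\bar x)\le(1+\epsilon)N_a(x)$ for all $a$. With interpolation, one set therefore serves the standard LASSO, the square-root LASSO, and the modified LASSO of Chhaya et al. (2020), each within a factor $(1+\epsilon)^2$.

**Corollary 8.** *If $\operatorname{rank}A=r\ge1$ and $\epsilon\in(0,1)$, the elastic net $\|Ax-b\|_2^2+\lambda_1\|x\|_1+\lambda_2\|x\|_2^2$ has an $\epsilon$-path coreset of size $O(r\log(2d)/\epsilon)$.*

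**Theorem 9.** *With probability at least $0.9$, Algorithm 1 returns an $O(\epsilon)$-path coreset of size $O(r/\sqrt\epsilon)$. After row sampling, it uses one exact SVD of the sampled matrix and $\mathrm{poly}(d/\epsilon)$ real arithmetic operations, comparisons and square roots.*

Finally, we show that the size is optimal and that the symmetry of the norms matters. (The proofs are in Appendix B.4.)

**Theorem 10.** *Let $L_1,\dots,L_k\ge1$ be integers and let $0<\epsilon\le1/(100k)$. There is an objective $\|Ax-b\|_2^2+\sum_{a=1}^k\lambda_a\|x_{J_a}\|_1$, with the variables partitioned into groups $J_a$ of size $kL_a$, for which every $\epsilon$-path coreset has at least*
$$(6\sqrt{k\epsilon})^{-k}\prod_aL_a=\Omega(R\,\epsilon^{-k/2})$$
*points. In particular, some $r\times r$ LASSO instance requires $r/(6\sqrt\epsilon)$ points.*

**Theorem 11.** *For every $\gamma\ge1$ and odd $d\ge3$, there is a LASSO instance in $d$ variables, constrained to $x\ge0$, for which any set containing a $\gamma$-optimal feasible point for every $\lambda>0$ has at least $2^{(d-1)/2}$ elements.*

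## 4 Conclusion

Row sampling makes the size of a LASSO instance independent of the number of observations. We have shown that the number of solutions needed is likewise independent of the range of the regularization parameters. For a fixed number $k$ of norm penalties and small $\epsilon$, its worst-case order is $R\,\epsilon^{-k/2}$. It remains open whether the logarithm in Corollary 8 is necessary, and how efficiently the optimal size can be attained for $k\ge2$.

## A Missing Proof of the Candidate Scales

**Proof of Lemma 1.** Write $\approx$ for equality up to a factor $(2d/s)^{O(1)}$. Let $x$ be the minimizer, and put $\rho=b-Ax$, $\tau=\|x\|_1$, $\mu=\lambda/\tau$ and $\Gamma=8\sqrt{d/s}$. The hypothesis and the optimality conditions give
$$s\le\frac{\|\rho\|_2^2}{\lambda\tau}\le\frac1s,\qquad\|A^\top\rho\|_\infty\le\frac\lambda2,\qquad\langle\rho,Ax\rangle=\frac{\lambda\tau}2 .$$

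Suppose first that some $\sigma_l$ lies in $[\sqrt\mu/\Gamma,\Gamma\sqrt\mu]$. The same conditions show that $x$ minimizes $\|Az-b\|_2^2+\frac\mu2\|z\|_1^2$, with value $\approx\lambda\tau$. Thus $W_l\approx\lambda\tau$, and $\sigma_l\sqrt{W_l}\approx\sqrt{\mu\lambda\tau}=\lambda$.

Otherwise, let $l$ count the singular values above $\Gamma\sqrt\mu$. Let $P$ project onto the span of $u_1,\dots,u_l$, so that $Az_l=Pb$. With $\omega=\sqrt{\lambda\tau}/\Gamma$, the spectral gap gives
$$\|P\rho\|_2\le\frac{\|A^\top\rho\|_2}{\Gamma\sqrt\mu}\le\sqrt d\,\omega,\qquad\|(I-P)Ax\|_2\le\omega .$$
Hence $b-Az_l=\rho-P\rho+(I-P)Ax$ differs from $\rho$ by at most $2\sqrt d\,\omega\le\|\rho\|_2/4$. So $\|Az_l-b\|_2^2\approx\lambda\tau$.

Next, $z_l=A^\dagger PAx+A^\dagger P\rho$ has norm at most $\tau+\sqrt d\,\tau/\Gamma^2\le2\tau$. In the other direction,
$$\frac{\lambda\sqrt d}2\|z_l\|_2\ge\langle\rho,Az_l\rangle=\|P\rho\|_2^2+\frac{\lambda\tau}2-\langle\rho,(I-P)Ax\rangle\ge\frac{\lambda\tau}4 .$$
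Thus $\|z_l\|_2\approx\tau$, and $\|Az_l-b\|_2^2/\|z_l\|_2\approx\lambda$. ∎

## B Omitted Proofs of Coreset Size Analysis

### B.1 Bounding the Number of Scales

**Proof of Lemma 2.** All $N_a(x)$ are positive. By the sum and chain rules, there are subgradients $g_a\in\partial N_a(x)$ such that $\sum_ap_a\lambda_aN_a(x)^{p_a-1}g_a$ vanishes on $\ker\ell$. This sum therefore equals $W\ell$ for a scalar $W$.

A subgradient of a seminorm satisfies $|g_a|\le N_a$ and $g_a(x)=N_a(x)$. Evaluating at $x$ gives $W=\sum_ap_a\lambda_af_a(x)\in[V(\lambda),pV(\lambda)]$. Put $y_a=p_a\lambda_aN_a(x)^{p_a-1}g_a/W$. Then $\sum_ay_a=\ell$, $y_a(x)\in[s/p,1]$, and $|y_a|\le N_a/N_a(x)$. ∎

**Proof of Lemma 3.** Let $\mathcal T=\{(v_a(z))_a:v\in\mathcal Y_x,\ z\in\mathcal Z_x\}\subset\mathbb R^q$. We claim that for every $c$ with $\|c\|_\infty=1$, some $T\in\mathcal T$ has $|\langle c,T\rangle|\ge\theta^2/(3q)$.

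By (2), $u=(\theta y_a)_a$ belongs to $\mathcal Y_x$. Also $\hat x=x/q$ belongs to $\mathcal Z_x$, and $u_a(\hat x)\ge\theta^2/q$. Put $g=\sum_ac_au_a$ and $\gamma=\sup_{\mathcal Z_x}|g|$. If $\gamma>\theta^2/(3q)$, the claim holds with $v=u$.

Otherwise we use $|g|\le\gamma\sum_aN_a/N_a(x)$. The Hahn–Banach theorem gives a decomposition $g=\sum_aw_a$ with $|w_a|\le\gamma N_a/N_a(x)$. The functionals $v_a=(c_au_a-w_a)/2$ sum to zero and form an element of $\mathcal Y_x$. Moreover,
$$\sum_ac_av_a(\hat x)\ge\frac12\Big(\sum_ac_a^2u_a(\hat x)-\gamma\Big)\ge\frac{\theta^2}{3q}.$$
This proves the claim.

Now choose $q$ columns from $\mathcal T$ successively, each time applying the claim to a vector $c$ orthogonal to the earlier columns. Since $\|c\|_2\le\sqrt q$, each column has Euclidean distance at least $\theta^2/(3q^{3/2})$ from the span of its predecessors. The absolute determinant is the product of these distances. ∎

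**Proof of Lemma 4.** We use the familiar method of comparing diagonal dominance with a rank bound (see Alon, 2009). Take finitely many points $x^i$, where $x^i$ is $\theta_i$-balanced, with pairs $(v^{i,h},z^{i,h})$ from Lemma 3. Define
$$D_{ij}=\det\big[v_a^{i,h}(z^{j,h})\big]_{a,h}.$$
Write $\sum_av_a^{i,h}=\beta^{i,h}\ell$. Adding the other rows to any chosen row replaces it by
$$\big(\beta^{i,h}\,\ell(z^{j,h})\big)_h\tag{3}$$
without changing the determinant.

*Rank.* Make this replacement in a row with largest $r_a$. For each $h$, the entry (3), viewed as a matrix in $(i,j)$, has rank at most one. In any other row $a$, each entry has rank at most $r_a$, because $v_a^{i,h}$ vanishes on $\ker N_a$. The rank of an entrywise product is at most the product of the ranks. Expanding the determinant gives $\operatorname{rank}D\le q!\,R$.

*Decay.* Fix $i,j$ and put $\delta=\xi(x^j)-\xi(x^i)$. The entries in row $a$ have absolute value at most $e^{\delta_a}$. Evaluating at $x^i$ gives $|\beta^{i,h}|\le q$, and (2) gives $|\ell(z^{j,h})|\le1/\theta_j$. Replacing a row with largest $\delta_a$ by (3), we obtain
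$$|D_{ij}|\le q!\,\frac q{\theta_j}\exp\Big(\sum_a\delta_a-\max_a\delta_a\Big).$$

Set $E_{ij}=D_{ij}\exp(-(1-1/q)\sum_a\delta_a)$. This is a diagonal conjugation, so $E$ has the same rank and diagonal as $D$. Since $\max_a\delta_a-\frac1q\sum_a\delta_a\ge\frac1q(\max_a\delta_a-\min_a\delta_a)$,
$$|E_{ij}|\le q!\,\frac q{\theta_j}\exp\Big(-\frac{\max_a\delta_a-\min_a\delta_a}q\Big).$$

The certificate (2) of $x^i$, evaluated at $x^j$, gives $1\le\theta_i^{-1}\sum_ae^{\delta_a}$. Hence $\max_a\delta_a\ge-\log(q/\theta_i)$, and symmetrically $\min_a\delta_a\le\log(q/\theta_j)$. It follows that
$$\|\delta\|_\infty\le\max_a\delta_a-\min_a\delta_a+\log\frac{q^2}{\theta_i\theta_j}.$$
Put $H_i=\log(2/\theta_i)\ge1$. Together with Lemma 3, these bounds give a constant $C_1=C_1(k)$ such that
$$|E_{ij}|\le|E_{ii}|\exp\big(C_1(H_i+H_j)-\|\delta\|_\infty/q\big).\tag{4}$$

*Packing.* To each pair $(x,\theta)$ with $x$ being $\theta$-balanced, attach the closed $\ell_\infty$ ball about $\xi(x)$ of radius $\lceil K\log(2/\theta)\rceil$. Here $K=K(k)\ge2qC_1$ is large.

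Suppose the balls of the points $x^i$ are pairwise disjoint. Then for $i\ne j$, (4) gives $|E_{ij}|\le|E_{ii}|e^{-\|\delta\|_\infty/(2q)}$. The centers are $K$-separated, so at most $(2n+3)^q$ of them lie within distance $(n+1)K$ of a given center. For large $K$,
$$\sum_{j\ne i}\frac{|E_{ij}|}{|E_{ii}|}\le\sum_{n\ge1}(2n+3)^qe^{-nK/(2q)}<1 .$$
So $E$ is nonsingular, and there are at most $q!\,R$ pairwise disjoint balls.

Repeatedly select a ball of smallest radius among those disjoint from all earlier selections. This stops after at most $q!\,R$ steps. Every ball then meets a selected ball, and the first selected ball that it meets has no larger radius. The selected centers form the required set $\mathcal C$. If there are no balanced points, take any single center. ∎

### B.2 Covering the Parameter Space

**Proof of Lemma 5.** This is a weighted form of the approximation argument of Dudley (1974), written in the parametrization of Minty (1962).

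Fix $\lambda^*$ in the cube. Replace $f_a$ by $\lambda_a^*f_a/V(\lambda^*)$ and $\lambda_a$ by $\lambda_a/\lambda_a^*$. This preserves minimizers, shares and approximation ratios, and makes $V(\mathbf 1)=1$. Choose a minimizer $x_\lambda$ as in the hypothesis. Split the parameters into $q$ classes according to the index $a^*$ of a share at most $s$.

Within a class, fix an index $a^\circ\ne a^*$ and normalize $\lambda_{a^\circ}=1$. Then all $\lambda_a$, and also $V(\lambda)$, lie in $[e^{-2},e^2]$. So $f_a(x_\lambda)\le e^4$ for all $a$, and $f_{a^*}(x_\lambda)\le e^4s$. Let $\omega_{a^*}=\sqrt s$ and $\omega_a=1$ otherwise, and define
$$\Psi(\lambda)=\big(\omega_a\lambda_a-f_a(x_\lambda)/\omega_a\big)_{a\ne a^\circ}.$$
Its range lies in a box with $k-1$ sides of length $O(1)$ and one side of length $O(\sqrt s)$.

Let $\lambda,\lambda'$ be in the class. Optimality of $x_{\lambda'}$ and the inequality $\alpha\beta\le(\alpha+\beta)^2/4$ give
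$$F_\lambda(x_{\lambda'})-V(\lambda)\le\langle\lambda-\lambda',f(x_{\lambda'})-f(x_\lambda)\rangle\le\tfrac14\|\Psi(\lambda)-\Psi(\lambda')\|_2^2 .$$
Partition the box into cells of Euclidean diameter at most $2\sqrt\epsilon/e$, and keep one minimizer for each occupied cell. The error is at most $\epsilon e^{-2}\le\epsilon V(\lambda)$. The number of cells is as claimed. ∎

**Proof of Lemma 6.** Fix a minimizer $x_t$ for each parameter $t\in\mathbb R^k$, and let $s(t)$ be its smallest share. When $s(t)>0$,
$$t_a=\log(s_a/s_0)+p_0\xi_0(x_t)-p_a\xi_a(x_t).$$
Let $\mathcal C'$ be the image of the scale set under $c\mapsto(p_0c_0-p_ac_a)_{a=1}^k$. Then for all $t$,
$$s(t)\le2\exp(-\operatorname{dist}(t,\mathcal C')/C).\tag{5}$$
Call $t$ *near* if $\operatorname{dist}(t,\mathcal C')\le D:=K\log(1/\epsilon)$, and *far* otherwise. Here $K=K(k,p)$ is large.

*Near parameters.* Among the cubes of the integer grid, $O(m(n+1)^k)$ have distance from $\mathcal C'$ in $[n,n+1)$. By (5) and Lemma 5, all near parameters are served within a factor $1+\epsilon$ by
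$$\sum_{0\le n\le D}O\big(m(n+1)^k\big)\big(\epsilon^{-(k-1)/2}+e^{-n/(2C)}\epsilon^{-k/2}\big)=O(m\epsilon^{-k/2})$$
points. Put them in $X$.

*Successors.* Rounding $t$ up to the lattice $\epsilon\mathbb Z^k$ costs a factor $e^\epsilon$. It thus suffices to serve lattice points within a factor $e^{2\epsilon}$. Give a far lattice point the weight $w(t)=2\epsilon s(t)$. By (5), for large $K$,
$$\sum_{t\text{ far}}w(t)\le2\epsilon\sum_{n\ge\lfloor D\rfloor}O\big(m(n+1)^k\epsilon^{-k}\big)e^{-n/C}\le\epsilon m.\tag{6}$$

The *successor* of a far lattice point is obtained by multiplying $\lambda_a$ by $e^\epsilon$, where $a$ is the first index of a smallest share of $x_t$. It is again a lattice point. This step multiplies $V$ by at most $1+(e^\epsilon-1)s(t)\le e^{w(t)}$.

Suppose steps of total weight $\omega$ lead from $\lambda$ to $\lambda'$. Then $\lambda'\ge\lambda$ and $V(\lambda')\le e^\omega V(\lambda)$. Consequently,
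$$x\text{ is }\gamma\text{-optimal at }\lambda'\quad\Longrightarrow\quad x\text{ is }\gamma e^\omega\text{-optimal at }\lambda.\tag{7}$$

*Heavy points.* From a far lattice point $t^{(0)}$, follow successors $t^{(1)},t^{(2)},\dots$ for as long as they are far. Call $t^{(0)}$ *heavy* if $\sum_{i\le n}w(t^{(i)})\ge\epsilon$ for some $n$. For the least such $n$, call $t^{(0)},\dots,t^{(n)}$ its *chain*.

The points of a chain are distinct. Indeed, $t^{(i)}=t^{(j)}$ with $i<j\le n$ means that all weights $\lambda_a$, and hence $V$, were multiplied by a common factor of at least $e^\epsilon$. Then $w(t^{(i)})+\dots+w(t^{(j-1)})\ge\epsilon$, contradicting the minimality of $n$.

By (6), a maximal family of pairwise disjoint chains has at most $m$ members. Add to $X$ the minimizer at the last point of each member. The chain of any heavy point meets some member. Following successors then reaches the last point of that member, by steps of total weight less than $2\epsilon$. By (7), every heavy point is served.

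*Remaining points.* If $t^{(0)}$ is not heavy, its steps have total weight at most $\epsilon$. If they reach a near point, (7) gives the factor $(1+\epsilon)e^\epsilon$.

Otherwise the steps continue forever, and some weight $\lambda_a$ tends to infinity while $V$ stays bounded. The minimizers along the way satisfy $f_a\to0$, and by (7) they are $e^\epsilon$-optimal at $t^{(0)}$. Compactness gives an $e^\epsilon$-optimal point with $f_a=0$. ∎

### B.3 Proofs of the Upper Bounds

**Proof of Theorem 7.** We use induction on $k$. For $k=0$, one minimizer suffices. For $k\ge1$, put $\epsilon'=\epsilon/8$ and apply Lemma 6 with accuracy $\epsilon'$ to the scale set from Lemmas 2 and 4.

Each set $\{f_a=0\}$ is empty or an affine subspace. On that subspace, the other terms form an objective of type (1) with one term fewer and no larger value of $R$. By induction, add an $\epsilon'$-path coreset for each such objective.

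The union has size $O(R\epsilon^{-k/2})$. For every $\lambda$ it contains a point with ratio at most $e^{3\epsilon'}(1+\epsilon')\le1+\epsilon$. For the LASSO, $R\le r+1$. ∎

**Proof of Corollary 8.** Let $x$ be $\theta$-balanced for the three terms. Choose an integer $0\le j\le\log_2\sqrt d$ with $2^j\le\|x\|_1/\|x\|_2<2^{j+1}$, and put $N=N_1+2^jN_2$. The certificate (2) satisfies $|y_1+y_2|\le3N/(\theta N(x))$. So $x$ is $(\theta/3)$-balanced for the pair $(N_0,N)$.

Lemma 4 gives at most $2(r+1)$ centers $(c_0,c)$ for this pair. Over all $j$, the points $(c_0,c,c-j\log2)$ form a scale set of size $O(r\log(2d))$ for the elastic net. Lemma 6 then gives $O(r\log(2d)/\epsilon)$ points. It remains to treat $x=0$, which we add, and the subspace $\{Ax=b\}$.

On that subspace only the two penalties remain. If $\xi,\xi'\in\mathbb R^2$ are the scales of two minimizers, then $\xi_1-\xi_1'$ and $\xi_2-\xi_2'$ cannot have the same strict sign. Hence
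$$\|\xi-\xi'\|_\infty\le|(\xi_1-\xi_2)-(\xi_1'-\xi_2')|.$$
Since $\xi_1-\xi_2\in[0,\log\sqrt d]$, there is a scale set of size $O(\log(2d))$. Apply Lemma 6 once more, noting that a penalty vanishes only at $x=0$. Rescaling $\epsilon$ finishes the proof. ∎

**Proof of Theorem 9.** Condition on successful sampling. This changes ratios by a factor $1+O(\epsilon)$ and does not increase the rank, so we work with the sampled instance.

*Accuracy of $Y$.* Step 5 covers a window around each element of $\mathcal S$ within a factor $(1+\epsilon)^2$. Consider a maximal interval $I$ outside these windows.

All minimizers at a given $\lambda$ have the same $Ax$, by strict convexity, and hence the same $\ell_1$ norm. Thus $V$ is continuously differentiable, and the penalty share equals $\pi(\lambda)=d\log V/d\log\lambda$. By Lemma 1,
$$\min\{\pi,1-\pi\}\le2d\exp(-\operatorname{dist}(\log\lambda,\log\mathcal S)/C).$$
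For large $K$, the right side is below $1/2$ on $I$, and its integral over $I$ against $d\log\lambda$ is at most $\epsilon$. By continuity, one of two cases holds throughout $I$.

- If $\pi<1/2$, then $V$ varies by a factor at most $e^\epsilon$. The point stored for the right endpoint serves $I$. If $I$ is unbounded, $x=0$ does.
- If $\pi>1/2$, then $V(\lambda)/\lambda$ varies by a factor at most $e^\epsilon$. The point stored for the left endpoint serves $I$. If that endpoint is $0$, then $V(\lambda)/\lambda$ stays bounded and tends to $\min\{\|x\|_1:Ax=b\}$, so the point from Step 4 does.

Thus $Y$ contains an $e^{2\epsilon}$-optimal point for every $\lambda$.

*Pruning.* Let $X^*$ be an $\epsilon$-path coreset from Theorem 7. By domination, for each $x\in X^*$ there are two points of $Y$ such that, for every $\lambda$, one of them has value at most $e^{2\epsilon}F_\lambda(x)$. These at most $2|X^*|$ points form a feasible cover in Step 7. The output therefore has size $O(r/\sqrt\epsilon)$ and ratio at most $e^{5\epsilon}$. A smallest cover by intervals is found greedily.

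*Cost.* There are $O(r\epsilon^{-1}\log(2d/\epsilon))$ problems to solve. We use the projected subgradient method. For an $L$-Lipschitz convex function on a Euclidean ball of radius $B$, it has error $O(LB/\sqrt T)$ after $T$ steps (Nesterov, 2004).

Fix $\lambda$, with minimizer $x$ and value $V$. Let $l$ count the singular values above $\lambda/\sqrt V$. With $P$ and $\rho$ as in Appendix A, the identities $b-Az_l=(I-P)(\rho+Ax)$ and $z_l=A^\dagger P(\rho+Ax)$ give
$$\|Az_l-b\|_2\le2\sqrt V,\qquad\|z_l\|_2\le2V/\lambda.$$
Hence the computable number $\hat V=\min_{0\le l\le r}F_\lambda(z_l)$ lies in $[V,6\sqrt d\,V]$.

Use the Euclidean norm $(\|Ah\|_2^2/\hat V+\lambda^2\|h\|_2^2/\hat V^2)^{1/2}$. The ball of radius $3$ about the best $z_l$ contains $x$, and $F_\lambda$ is $O(\sqrt d\,\hat V)$-Lipschitz on it. So $O(d^2/\epsilon^2)$ steps give error $\epsilon V$.

In Step 4, a solution $x$ of least $\ell_1$ norm satisfies $\|x-z_r\|_2\le\|z_r\|_1\le\sqrt d\,\|x\|_1$. The same number of steps therefore suffices on $\{Ax=b\}$. Each step takes $\mathrm{poly}(d/\epsilon)$ operations. ∎

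### B.4 Omitted Proofs of the Lower Bounds

**Proof of Theorem 10.** Let $L=\sum_aL_a$. Take an $L\times(L+1)$ matrix $[G\ g]$ whose square submatrices are all nonsingular, such as a Cauchy matrix. Index the columns of $G$ by pairs $(a,l)$ with $1\le a\le k$ and $1\le l\le L_a$. The variables are $u^1,\dots,u^k\in\mathbb R^L$. For large $M$, put
$$f_0=\sum_{c=1}^k\sum_{i=1}^LM^{-i}\big(\langle G_i,u^c\rangle-g_i\big)^2,\qquad f_a=\sum_{l=1}^{L_a}M^l\Big(|u^a_{a,l}|+\sqrt M\sum_{c\ne a}|u^c_{a,l}|\Big).$$
After rescaling the variables, this has the stated form, with $R=\prod_a(kL_a)$.

Fix integers $1\le n_a\le L_a$. Let $S=\{(a,l):l<n_a\}$ and $i=|S|+1$. For each $c$, consider the vectors supported on $S\cup\{(c,n_c)\}$ that satisfy the first $i-1$ equations of $Gu=g$. They form a line $\mathcal L_c$, on which
$$\langle G_i,u\rangle-g_i=\alpha(\beta_cu_{c,n_c}-1).$$
Here $\alpha$ and $\beta_c$ are nonzero by the assumption on submatrices. The number $\alpha$ does not depend on $c$, since all these lines contain the same vector supported on $S$. Write $v_c=\beta_cu^c_{c,n_c}$. For $\sigma\in[1/4,3/4]^k$, choose
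$$\lambda_0=M^i/\alpha^2,\qquad\lambda_a=2\sigma_a|\beta_a|M^{-n_a}.$$

Let $M\to\infty$. Taking $u^c\in\mathcal L_c$ with $v_c=1-\sigma_c$ shows that
$$V(\lambda)\le\sum_c(2\sigma_c-\sigma_c^2)+o(1)\le k+o(1).$$
So any $(1+\epsilon)$-optimal point has bounded value. For such a point, $v$ is bounded. The first $i-1$ residuals of $u^c$ are $o(1)$, and so are its coordinates outside $S\cup\{(c,n_c)\}$. Thus $u^c$ is within $o(1)$ of $\mathcal L_c$, and
$$F_\lambda\ge\sum_c\big((v_c-1)^2+2\sigma_cv_c\big)-o(1)=\sum_c(2\sigma_c-\sigma_c^2)+\|v-(\mathbf 1-\sigma)\|_2^2-o(1).$$
For large $M$, it follows that $\|v-(\mathbf 1-\sigma)\|_2\le1.1\sqrt{k\epsilon}$. In particular, every $v_c\ge1/8$.

Let $\sigma$ range over a grid of spacing $3\sqrt{k\epsilon}$, which has at least $(6\sqrt{k\epsilon})^{-k}$ points. For fixed $(n_a)$, different grid points need different solutions.

Different tuples $(n_a)$ and $(n'_a)$ also need different solutions. Say $n_a>n_a'$. Then $u^a_{a,n_a}$ is bounded away from zero for the first tuple and is $o(1)$ for the second. Only finitely many parameters are involved, so one large $M$ works for all of them. ∎

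**Proof of Theorem 11.** We apply the reflection technique of Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011) to a hyperbola. Write $d=2m+1$, and put $M=2(3\gamma)^{3/2}$ and $c_j=M^{(2^j-1)/2}$. The nonnegative variables are $w$ and $t_j,t_j'$ for $1\le j\le m$. Define affine functions by
$$P_0=Q_0=1,\qquad P_j=P_{j-1}+c_jt_j,\qquad Q_j=Q_{j-1}-t_j/c_j,$$
and consider the linear equations
$$t_j+t_j'=c_jQ_{j-1}-P_{j-1}/c_j\quad(1\le j\le m),\qquad w=P_m.\tag{8}$$

In a nonnegative solution, $(P_j,Q_j)$ lies on the segment from $(P_{j-1},Q_{j-1})$ to $(c_j^2Q_{j-1},P_{j-1}/c_j^2)$. The two endpoints have the same product of coordinates. Since $\{P>0,\ PQ\ge1\}$ is convex, induction gives $wQ_m\ge1$.

If $(P_{j-1},Q_{j-1})=(M^i,M^{-i})$ with $0\le i<2^{j-1}$, the right side of the $j$th equation is positive. Both endpoints are then attainable, and they have exponents $i$ and $2^j-1-i$. Hence for each $0\le i<2^m$, some nonnegative solution has $(w,Q_m)=(M^i,M^{-i})$.

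Choose $\eta>0$ so that $\eta\sum_j(t_j+t_j')\le1$ at these $2^m$ solutions. Let $E$ be the vector of residuals of (8). After rescaling the variables,
$$W\|E\|_2^2+Q_m^2+\lambda\Big(w+\eta\sum_j(t_j+t_j')\Big)$$
is a nonnegative LASSO objective. At $\lambda=M^{-3i}$, its optimal value is at most $3M^{-2i}$.

Suppose one point is $\gamma$-optimal for two indices $i<i'$. Then $w\le3\gamma M^i$ and $|Q_m|\le\sqrt{3\gamma}\,M^{-i'}$, so $w|Q_m|\le1/2$. Also $\|E\|_2^2\le3\gamma/W$, and the penalty confines the point to a bounded set independent of $W$.

If such points existed for arbitrarily large $W$, a limit point would be a nonnegative solution of (8) with $wQ_m\le1/2$. This is impossible. So for large $W$, the $2^m$ parameters need distinct points. ∎
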